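# High approximation orders destabilise the steady states of the Vertical Gradient Freeze process under power series feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-based feedback for the one-dimensional two-phase Stefan problem has been designed on a power series model of order $N$. This paper asks whether a higher order makes the design more reliable, and shows that the opposite holds. At any steady state with non-negative temperature gradient and for all large $N$, every choice of stable error dynamics gives an unstable plant under exact state feedback. There are at least $cN$ eigenvalues with real part at least $cN^2$, and the nonlinear loop is unstable too. Where crystal and melt have equal diffusion times, instability is proved from $N=86$ for all stable error dynamics, from $N=34$ for real poles, and from $N=10$ for sufficiently slow poles. The last number is sharp for small gradients. Linear time-invariant output feedback that stabilises the linearised model must amplify disturbances in the plant by at least $N^{(1/2-o(1))N}$. In contrast, a design based on truncated products uses the same state and attains any prescribed spectral margin.

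## 1. Introduction

In the Vertical Gradient Freeze (VGF) process a semiconductor melt solidifies from the bottom of a crucible upwards. Crystal quality depends on the growth rate and the temperature gradient at the interface, whereas the heaters act only on the boundary. The simplest model is a two-phase Stefan problem with two inputs.

This model is flat: temperatures and inputs are power series whose coefficients depend on the interface position, the gradient there, and their time derivatives [2, 3]. Following Meurer and Zeitz [4], Ecklebe et al. [1] truncate the series at an order $N$, assign linear error dynamics to the resulting finite-dimensional model, and add an observer. Their simulations use $N=5$ for the feedback and $N=10$ for the feedforward. The feedforward converges as $N\to\infty$ for suitable Gevrey references. The corresponding question for the feedback seems not to have been raised.

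That neglected dynamics may destabilise a loop is classical [5], and the usual remedy is a higher order. For modal approximations this remedy is known to work [6, 7]. Convergence has also been proved for approximations of feedback laws designed on the infinite-dimensional plant [8]. Other designs for the two-phase problem use energy shaping [9] or backstepping [10]. None of these results covers power series models.

The zeros of sections and remainders of the exponential series were described by Szegő and Dieudonné [11, 12]; see [13] for a survey. That theory suggests trouble when the gains vanish. Here, however, the designer may choose about $N$ gains freely for each $N$, and the two phases are coupled.

### 1.1 Objective and structure of the paper

The objective is to show that no choice of stable error dynamics compensates for a high order at a steady state. Section 2 introduces the plant. Section 3 derives the characteristic function of the closed loop and states the instability results. Section 4 treats output feedback, Section 5 gives a design that does converge, and Section 6 illustrates the results for gallium arsenide. The longer proofs are in the appendices.

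## 2. Modelling of the VGF process

Let $\circ\in\{\mathrm s,\mathrm l\}$ denote the crystal $(\Gamma_{\rm s},\gamma(t))$ or the melt $(\gamma(t),\Gamma_{\rm l})$. Put $\delta_{\rm s}=-1$ and $\delta_{\rm l}=1$, and let $\ell>0$ be the latent heat per volume. The plant of [1] is

$$
\begin{aligned}
&\partial_tT_\circ=\alpha_\circ\partial_z^2T_\circ,\qquad k_\circ\partial_zT_\circ(\Gamma_\circ,t)=\delta_\circ u_\circ(t),\qquad T_\circ(\gamma,t)=T_{\rm m},\\
&\ell\dot\gamma=k_{\rm s}\partial_zT_{\rm s}(\gamma,t)-k_{\rm l}\partial_zT_{\rm l}(\gamma,t).
\end{aligned}\tag{1}
$$

Its flat output is $y_1=\partial_zT_{\rm s}(\gamma,t)$, $y_2=\gamma$.

An *operating point* is a steady state $k_\circ(T_\circ-T_{\rm m})=q(z-\gamma^*)$ with $q\ge0$ and $\Gamma_{\rm s}<\gamma^*<\Gamma_{\rm l}$. The reference trajectories of [1] begin and end at such states. Define

$$
d_\circ=|\Gamma_\circ-\gamma^*|,\qquad \tau_\circ=\frac{d_\circ^2}{\alpha_\circ},\qquad \beta_\circ=\frac{qd_\circ}{\alpha_\circ\ell},
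$$

and the deviations $f=k_{\rm s}y_1-q$, $x=y_2-\gamma^*$ and $\tilde u_\circ=\delta_\circ u_\circ-q$.

Consider a solution of the linearised plant proportional to $e^{st}$. At the interface, the perturbation of $k_\circ T_\circ$ has the value $-qx$ and the slopes $f_{\rm s}=f$ and $f_{\rm l}=f-\ell sx$. Write

$$
C(s)=\cosh\sqrt s,\qquad S(s)=\frac{\sinh\sqrt s}{\sqrt s},\qquad C_\circ=C(\tau_\circ s),\qquad S_\circ=S(\tau_\circ s).
$$

Integration in $z$ gives

$$
\tilde u=A(s)\binom fx,\qquad
A(s)=\begin{pmatrix}C_{\rm s}&\ell s\beta_{\rm s}S_{\rm s}\\ C_{\rm l}&-\ell s(C_{\rm l}+\beta_{\rm l}S_{\rm l})\end{pmatrix}.\tag{2}
$$

For $\operatorname{Re}s\ge0$, the function $S/C=\sum_{k\ge1}2/(s+(k-\frac12)^2\pi^2)$ has non-negative real part. Hence, for these $s$,

$$
|\det A|=\ell\,|sC_{\rm s}C_{\rm l}|\left|1+\beta_{\rm s}\frac{S_{\rm s}}{C_{\rm s}}+\beta_{\rm l}\frac{S_{\rm l}}{C_{\rm l}}\right|\ge\ell\,|sC_{\rm s}C_{\rm l}|.\tag{3}
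$$

In particular, the uncontrolled plant has no eigenvalue in $\mathbb C_+=\{\operatorname{Re}s>0\}$.

## 3. Distributed feedback

### 3.1 System state and control law

The spatial derivatives $c_{\circ,i}=\partial_z^iT_\circ(\gamma,t)$ satisfy

$$
c_{\circ,0}=T_{\rm m},\quad c_{{\rm s},1}=y_1,\quad c_{{\rm l},1}=\frac{k_{\rm s}y_1-\ell\dot y_2}{k_{\rm l}},\quad
c_{\circ,i+2}=\frac{\dot c_{\circ,i}-\dot y_2c_{\circ,i+1}}{\alpha_\circ}.\tag{4}
$$

The *model of order* $N\ge2$ is

$$
\delta_\circ u_\circ=k_\circ\sum_{i=0}^Nc_{\circ,i+1}\frac{(\Gamma_\circ-y_2)^i}{i!}.\tag{5}
$$

Truncating the temperature instead of the flux merely shifts $N$ by one. With $n=\lfloor N/2\rfloor$, the right-hand side is a polynomial in $y_1^{(n)}$, $y_2^{(n+1)}$ and the state

$$
\chi=\big(y_1,\dots,y_1^{(n-1)},y_2,\dots,y_2^{(n)}\big).
$$

By (4), $\chi$ is determined by the current interface position and temperature profile. In this section it is assumed to be known exactly.

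The design of [1, Sec. 5] selects real monic polynomials $p_1,p_2$ of degrees $n,n+1$. At an operating point it prescribes the error dynamics

$$
p_1(\partial_t)f=0,\qquad p_2(\partial_t)x=0.\tag{6}
$$

Solving (6) for the highest derivatives and inserting them into (5) gives the control law.

The design is called *admissible* if $p_1$ and $p_2$ have no zeros in $\mathbb C_+$. This includes all stable error dynamics. It also includes the variant of [1] that tracks only the growth rate, for which $p_2(0)=0$.

### 3.2 Closed loop

At an operating point $c_{\circ,i}=0$ for $i\ge2$. By (4), the terms $i=2j$ and $i=2j+1$ of (5) therefore have the linearisations

$$
\frac{(\tau_\circ s)^j}{(2j)!}f_\circ\qquad\text{and}\qquad-\delta_\circ\beta_\circ\frac{(\tau_\circ s)^j}{(2j+1)!}\,\ell sx.
$$

The plant (2) is the sum of all these terms. The controller keeps those with $i\le N$ and replaces $s^nf$ and $s^{n+1}x$ by $(s^n-p_1)f$ and $(s^{n+1}-p_2)x$. Introduce

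$$
P_1=\frac{p_1}{s^n},\quad P_2=\frac{p_2}{s^{n+1}},\quad
E(s)=\sum_{j\ge1}\frac{(2n)!\,s^j}{(2n+2j)!},\quad
I(s)=\sum_{j\ge1}\frac{(2n)!\,s^j}{(2n+2j+1)!},
$$

$$
E_\circ=E(\tau_\circ s),\qquad I_\circ=I(\tau_\circ s),\qquad Q_\circ=\beta_\circ\Big(I_\circ+\frac{P_2^{\,N-2n}}{2n+1}\Big).
$$

When plant and controller are equated, the terms with $i<2n$ cancel. Division by $(\tau_\circ s)^n/(2n)!$ leaves

$$
(P_1+E_{\rm s})f+Q_{\rm s}\,\ell sx=0,\qquad (P_1+E_{\rm l})f-(P_2+E_{\rm l}+Q_{\rm l})\,\ell sx=0.
$$

The closed-loop *eigenvalues* are thus the zeros, counted with multiplicity, of the entire function $\Delta=s^{2n+1}D$, where

$$
D=(P_1+E_{\rm s})(P_2+E_{\rm l}+Q_{\rm l})+Q_{\rm s}(P_1+E_{\rm l}).\tag{7}
$$

Only finitely many lie in $\overline{\mathbb C}_+$, because $D/(E_{\rm s}E_{\rm l})\to1$ there as $|s|\to\infty$.

### 3.3 Stability analysis

**Theorem 1.** *Fix an operating point and $\varepsilon\in(0,1)$. There are $N_0$ and $c>0$ such that every admissible design of order $N\ge N_0$ has at least $cN$ eigenvalues in the region*

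$$
\operatorname{Re}s>\frac{(1-\varepsilon)N^2}{\min(\tau_{\rm s},\tau_{\rm l})},\qquad|\operatorname{Im}s|<\varepsilon\operatorname{Re}s.\tag{8}
$$

The constants do not depend on the gains. The proof in Appendix A uses the fact that admissibility makes all coefficients in (7) non-negative. The prescribed dynamics therefore cannot cancel the neglected terms on the positive axis.

That proof gives no value for $N_0$. Explicit orders are available when $P_1+E_{\rm s}$ is a factor of $D$, which happens if $q=0$ or $\tau_{\rm s}=\tau_{\rm l}$. For every material, the latter condition holds at exactly one interface position.

**Theorem 2.** *Let $\tau_{\rm s}=\tau_{\rm l}$ or $q=0$. An admissible design has an eigenvalue in $\mathbb C_+$ in each of the following cases:*

- *(a) $N\ge86$;*
- *(b) $N\ge34$, and all zeros of $p_1$ satisfy $|\operatorname{Im}s|\le|\operatorname{Re}s|$;*
- *(c) $N\ge10$, and all zeros of $p_1$ satisfy $\tau_{\rm s}|s|\le\varepsilon_N$, where $\varepsilon_N>0$ depends only on $N$.*

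The order in (c) cannot be lowered.

**Proposition 3.** *Fix $\gamma^*$, an order $2\le N\le9$, and $p_1,p_2$ with all zeros in $\operatorname{Re}s<0$. Multiply these zeros by $\varepsilon>0$. If $\varepsilon$ and $q\ge0$ are small enough, all eigenvalues have negative real part.*

Both statements are proved in Appendix B. Appendix C transfers instability to the nonlinear loop.

**Proposition 4.** *Let an admissible design have eigenvalues in $\mathbb C_+$, and let $\lambda$ be one with maximal real part. Then the nonlinear closed loop has a solution for $t<0$, smooth in each phase, which tends to the operating point with all derivatives as $t\to-\infty$. It satisfies*

$$
(f,x)(t)=\operatorname{Re}(ve^{\lambda t})+O(e^{2t\operatorname{Re}\lambda}),\qquad v\in\mathbb C^2\setminus\{0\}.
$$

Since $D>0$ on the positive axis, $\lambda$ is not real and the solution oscillates. Restarting it at ever earlier times gives arbitrarily small initial errors that reach a fixed size. The operating point is therefore unstable in the sense of Lyapunov.

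## 4. Output feedback

In practice $\chi$ is estimated from the boundary temperatures. Their linearised deviations are

$$
k_\circ\eta_\circ=\delta_\circ d_\circ S_\circ f_\circ-qC_\circ x,\qquad\text{in short}\quad \eta=B(s)\binom fx.
$$

The linearised model is described by matrices $A_N,B_N$, in which $C$ and $S$ are replaced by Taylor polynomials of degree $n-1$ or $n$.

Consider a controller $M(\partial_t)\tilde u+H(\partial_t)\eta=0$ with $2\times2$ polynomial matrices $M,H$ of any degree. This covers linear state feedback combined with an observer of constant gain. Up to signs, the transfer matrix from input disturbances and measurement errors to the heat flows entering the plant is

$$
Z=A\,(MA+HB)^{-1}\begin{pmatrix}M&H\end{pmatrix}.
$$

Let $\mathcal G=\sup_{\mathbb C_+}\|Z\|$, with $\mathcal G=\infty$ if the inverse does not exist as a meromorphic matrix.

**Theorem 5.** *Fix an operating point and $\varepsilon\in(0,\frac12)$. For all large $N$, every controller for which $\det(MA_N+HB_N)$ has no zeros in $\mathbb C_+$ satisfies*

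$$
\mathcal G\ge N^{(1/2-\varepsilon)N}.
$$

*Proof.* Suppose that $\mathcal G$ is smaller, and put

$$
W=\frac{\det\big(Z\binom{A_N}{B_N}\big)}{\det A}=\frac{\det(MA_N+HB_N)}{\det(MA+HB)}.
$$

By (3) and the first expression, $W$ is analytic in $\mathbb C_+$. By the second, it has no zeros there. The constants below are independent of $N$, $M$ and $H$.

For $0<\vartheta<1$, the Taylor polynomials of $C$ and $S$ are bounded by $\vartheta^{-N}e^{\vartheta\sqrt{|s|}}$. For $\operatorname{Re}s\ge1$, (3) shows that $|\det A|$ grows exponentially in $\sqrt{|s|}$. Choosing $\vartheta$ small gives $c>0$ such that, for large $N$,

$$
\log|W(s)|\le m-c\sqrt{|s|}\quad(\operatorname{Re}s\ge1),\qquad m=N\log N.\tag{9}
$$

On the segment $\Sigma=\{1+i\omega:|\omega|\le N^{1+\varepsilon}\}$, the Taylor remainders are at most

$$
2(\tau_\circ|s|)^n/(2n)!\le e^{O(N)}N^{-(1-\varepsilon)N/2},
$$

and $\|A^{-1}\|\le e^{O(N)}$. Since $Z\binom AB=A$,

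$$
W=\det\Big(\mathrm{Id}-A^{-1}Z\tbinom{A-A_N}{B-B_N}\Big).
$$

Hence $|W-1|\le e^{O(N)}N^{-\varepsilon N/2}\le e^{-N}$ on $\Sigma$.

Choose the branch of $\log W$ that is small on $\Sigma$, and let $\phi=\log W/(2m-\log W)$. Then $|\phi|\le e^{-N}$ on $\Sigma$. By (9), $|\phi|\le1$ for $\operatorname{Re}s\ge1$, and $|\phi(s_0)|\ge\frac13$ at $s_0=(2m/c)^2$. The Poisson inequality for $\log|\phi|$ yields

$$
\log3\ge\frac{2N}{\pi}\arctan\frac{N^{1+\varepsilon}}{s_0-1}.
$$

The right-hand side has order $N^\varepsilon/\log^2N$, which is a contradiction for large $N$. ∎

## 5. A convergent design

Feedback of $\chi$ works at high order if the model is truncated differently. Let $A^{[n]}$ arise from $A$ by replacing $C$ and $S$ with

$$
C^{[n]}(s)=\prod_{k=1}^n\Big(1+\frac{s}{(k-\frac12)^2\pi^2}\Big),\qquad S^{[n]}(s)=\prod_{k=1}^n\Big(1+\frac{s}{k^2\pi^2}\Big).
$$

Such products are familiar from flatness-based motion planning [14]. For $\rho>0$, consider

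$$
\tilde u=-K_n(\partial_t)\binom fx,\qquad K_n(s)=A^{[n]}(s+\rho)-A^{[n]}(s).\tag{10}
$$

The columns of $K_n$ have degrees at most $n-1$ and $n$, so (10) uses only $\chi$.

**Proposition 6.** *Fix an operating point and $0<\rho'<\rho$. For all large $n$, the eigenvalues under (10), that is, the zeros of $\det(A+K_n)$, satisfy $\operatorname{Re}s<-\rho'$.*

*Proof.* Let $-\lambda_k$ be the zeros of one of the functions $C_\circ,S_\circ$, and let $\operatorname{Re}s\ge-\rho$. Since $|1+s/\lambda_k|\ge1-\rho/\lambda_k$, the modulus of the partial product is at most twice that of the full product for large $n$. Moreover, $\sum_k\rho/|s+\lambda_k|=O(|s|^{-1/2})$. Replacing $s$ by $s+\rho$ therefore multiplies the partial product by $1+O(|s|^{-1/2})$. Together with $S_\circ/C_\circ\to0$, this gives

$$
\operatorname{diag}(C_{\rm s},C_{\rm l})^{-1}(A+K_n)\operatorname{diag}(1,\ell s)^{-1}\to\begin{pmatrix}1&0\\1&-1\end{pmatrix}
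$$

as $|s|\to\infty$, uniformly for large $n$. Zeros with $\operatorname{Re}s\ge-\rho'$ are thus confined to a fixed compact part of this half-plane. There $A+K_n\to A(\cdot+\rho)$ uniformly, and the limit is invertible by (3). ∎

## 6. Results for the benchmark

The benchmark of [1] has a crucible of length $0.4\,$m, with $\alpha_{\rm s}=3.27\cdot10^{-6}$ and $\alpha_{\rm l}=7.19\cdot10^{-6}\,\mathrm{m^2/s}$. The diffusion times agree at a crystal length of about $0.16\,$m, where $\tau_{\rm s}\approx7900\,$s.

For $N=10$ and vanishing gains, a numerical evaluation gives the eigenvalues $\tau_{\rm s}s\approx28\pm317i$. This is an oscillation with a period of about $2.6$ minutes, whose amplitude grows by the factor $e$ in less than five minutes. The feedforward order of [1] is thus already too high for a slow feedback at this position. The order $N=5$ used there for the feedback lies below all thresholds of Theorem 2.

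## 7. Conclusion and outlook

At a steady state, power series feedback does not converge with its order. Beyond a finite order, stable error dynamics for the model force instability of the plant. Linear time-invariant output feedback that stabilises the model can avoid instability only with superexponential amplification of disturbances. The product design (10) attains any spectral margin with the same state.

The orders $34$ and $86$ are not claimed to be optimal, and $N_0$ in Theorem 1 is not explicit. Sharp orders for general operating points, and the behaviour along a moving reference, remain open.

## Appendix A. Large orders

The proof of Theorem 1 adapts an idea of Yang and Lee [15]: if a series with positive coefficients has few zeros near the positive axis, its normalised logarithm has an analytic limit there.

If the theorem fails, there are admissible designs with $N\to\infty$ that have only $o(N)$ eigenvalues in (8). Subsequences are taken freely, and the parity of $N$ is fixed. Time is scaled so that $\min(\tau_{\rm s},\tau_{\rm l})=1$. Put $\bar\tau=\max(\tau_{\rm s},\tau_{\rm l})$.

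**Scaling.** Each $P_i$ is a polynomial in $1/s$ of degree at most $n+1\le N$, with non-negative coefficients and constant term $1$. On the positive axis it is non-increasing and at least $1$. Hence

$$
\Lambda=N+\log P_1(\Lambda^2)+\log P_2(\Lambda^2)
$$

has a unique solution $\Lambda\ge N$. Assume $N/\Lambda\to\nu\in[0,1]$.

The functions $\Lambda^{-1}\log|P_i(\Lambda^2s)|$ are harmonic in $\mathbb C_+$, non-negative at $s=1$, and at most $1+|\log|s||$. By Harnack's inequality they converge, along a subsequence, to harmonic functions $h_i$. On $(0,\infty)$ these are real analytic, non-negative and non-increasing, with

$$
h_1(1)+h_2(1)=1-\nu.\tag{11}
$$

**The remainders.** Fix $\sigma>0$ and put $\mu=\Lambda\sqrt\sigma$. The numbers $(2n)!\,\mu^{k-2n}/k!$, $k\ge2n$, are largest near $k=\max(2n,\mu)$ and decay geometrically for $k\ge2\mu$. Thus $E(\mu^2)$ and $I(\mu^2)$ differ from the largest of them by at most a fixed power of $\Lambda$. By Stirling's formula, $\Lambda^{-1}\log E(\mu^2)$ and $\Lambda^{-1}\log I(\mu^2)$ both tend to

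$$
g(\sigma)=\begin{cases}0,&\sigma\le\nu^2,\\ \hat g(\sigma),&\sigma>\nu^2,\end{cases}
\qquad \hat g(\sigma)=\sqrt\sigma-\nu-\nu\log\frac{\sqrt\sigma}{\nu}.
$$

For $\nu=0$, read $\hat g(\sigma)=\sqrt\sigma$. Write $g_\circ(\sigma)=g(\tau_\circ\sigma)$.

**The limit.** Multiply out (7). Every non-zero term has a coefficient of order $1$ or $1/N$. It has at most two further factors, taken from different groups among $\{P_1\}$, $\{P_2\}$, $\{E_{\rm s},I_{\rm s}\}$ and $\{E_{\rm l},I_{\rm l}\}$. All these terms are positive for $s>0$, so

$$
\Lambda^{-1}\log D(\Lambda^2\sigma)\to U(\sigma).
$$

Here $U$ is the maximum of finitely many *branches*, each a sum of at most two different functions among $h_1,h_2,g_{\rm s},g_{\rm l}$. Both $h_1+h_2$ and $g_{\rm s}+g_{\rm l}$ occur. In particular,

$$
U(\sigma)\ge(1+\sqrt{\bar\tau})\sqrt\sigma-O(\log\sigma)\qquad(\sigma\to\infty).\tag{12}
$$

The branches are continuous, so every interval contains a subinterval on which $U$ equals one branch.

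**Analyticity.** Let $\sigma_0>(1-\varepsilon)\nu^2$. Choose a closed disc centred at $\sigma_0$ whose dilation by $\Lambda^2$ lies in (8) for large $N$. Let $b$ be the Blaschke product, for this disc, of the $o(\Lambda)$ interior zeros of $D(\Lambda^2\cdot)$.

The function $\Lambda^{-1}\log|D(\Lambda^2s)/b(s)|$ is harmonic inside the disc. It is non-negative at $\sigma_0$, because $D\ge1$ on the positive axis. It is bounded above uniformly in $N$, by the maximum principle and $|D(s)|\le D(|s|)$. A subsequence therefore converges to a harmonic function.

Each Blaschke factor contributes a bounded amount to the integral of $-\log|b|$ over the real diameter. Thus $\Lambda^{-1}\log|b|\to0$ in $L^1$ there, and the harmonic limit agrees with $U$ on the diameter. Consequently, $U$ is real analytic on $((1-\varepsilon)\nu^2,\infty)$.

**The case $\nu>0$.** Just to the left of $\nu^2$, the function $g_\circ$ vanishes if $\tau_\circ=1$ and equals $\hat g(\bar\tau\sigma)$ if $\tau_\circ>1$. On some interval, $U$ is therefore a sum of some of the functions $h_1$, $h_2$ and $\hat g(\bar\tau\,\cdot)$. By analyticity this identity persists for all larger $\sigma$. Hence $U(\sigma)\le\sqrt{\bar\tau\sigma}+O(1)$, contradicting (12).

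**The case $\nu=0$.** All branches are now analytic on $(0,\infty)$, so $U$ equals one of them throughout. By (12) it is $g_{\rm s}+g_{\rm l}$, which tends to $0$ as $\sigma\to0$. But (11) gives $U\ge h_1+h_2\ge1$ on $(0,1]$. This contradiction proves Theorem 1. ∎

## Appendix B. Explicit orders

### B.1 Reduction to a single order

Scale time so that $\tau_{\rm s}=1$, and suppose that Theorem 2 fails. Then

$$
F(s)=\frac{s^n(P_1+E)}{(2n)!}=\sum_{k\ge0}a_ks^k,\qquad a_k=\frac1{(2k)!}\quad(k\ge n),
$$

has no zeros in $\mathbb C_+$. Neither has its section $\sum_{k\le n}a_ks^k=p_1/(2n)!$.

If a non-constant entire function $G$ of order less than one has no zeros in $\mathbb C_+$, Hadamard's factorisation gives

$$
\operatorname{Re}(G'/G)>0\quad\text{in }\mathbb C_+.\tag{13}
$$

Then $G'$ and $G+csG'$, for $c>0$, have no zeros there either.

Apply this to $F$ and to its section. The function $2(F'+2sF'')$ has the coefficient $2k(2k-1)a_k$ at $s^{k-1}$, and it has the same properties as $F$ with $n-1$ in place of $n$.

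In case (b) the squares of the zeros of $p_1$ have a non-negative sum, so

$$
a_{n-1}^2\ge2a_na_{n-2}.\tag{14}
$$

The reduction preserves (14), because $k(2k-1)$ is log-concave. It also preserves the property that $p_1$ is a power of $s$. It is therefore enough to treat $n=43$ in (a), $n=17$ under (14) in (b), and $n=5$ for the limit $p_1=s^n$ of (c).

### B.2 Cases (a) and (b)

For a real polynomial with positive coefficients and all zeros in $\operatorname{Re}s<0$, all minors of the Hurwitz matrix $(a_{2j-i})_{i,j}$ are non-negative [16, 17]. The same holds for $F$, which is a limit of such polynomials by Hadamard's factorisation.

Put $b_j=a_{n+j}/a_n$. For $j\ge1$ the ratios $r_j=b_{j-1}/b_j=(2n+2j-1)(2n+2j)$ are known. The rows $(b_{k-2},b_k,b_{k+2})$, ordered by decreasing $k$, form a submatrix of the Hurwitz matrix. Its $2\times2$ minors give

$$
b_{-1}\le r_2,\qquad b_{-2}\le r_1r_2.\tag{15}
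$$

The minor with rows $3,2,k$, where $k\le1$, gives

$$
b_{k-2}\ge R_1b_k-R_2b_{k+2},\qquad
R_1=r_2r_3\frac{r_5-r_1}{r_5-r_3},\quad R_2=r_2r_3r_4r_5\frac{r_3-r_1}{r_5-r_3}.\tag{16}
$$

The minor with rows $2,1,0$ gives

$$
(r_4-r_2)b_{-2}-(r_3r_4-r_1r_2)b_{-1}+r_2r_4(r_3-r_1)\ge0.\tag{17}
$$

**Case (a).** For $n=43$,

$$
(r_1,\dots,r_5)=(7656,8010,8372,8742,9120),
$$

so $R_1=1.312505\ldots\cdot10^8$ and $R_2=5.117746\ldots\cdot10^{15}$. By (15) and (16) with $k=0$, the number $X=b_{-2}$ lies between $4.779\cdot10^7$ and $6.14\cdot10^7$.

By the Hermite–Biehler theorem for $p_1$, the polynomial $\sum_{j=0}^{21}b_{-2j}\zeta^{21-j}$ has only real zeros. The sum of their squares is non-negative, so $b_{-4}\le X^2/2$. Now (16) with $k=-2$ gives

$$
\tfrac12X^2-R_1X+R_2\ge0.
$$

This convex function is negative at both ends of the interval, a contradiction.

**Case (b).** For $n=17$,

$$
(r_1,\dots,r_5)=(1260,1406,1560,1722,1892).
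$$

By (15) and (16) with $k=1$, the number $X=b_{-1}$ lies in $[977,1406]$. Inequalities (14) and (17) give

$$
158X^2-914\,760X+726\,339\,600\ge0.
$$

Again the left-hand side is negative at both ends, a contradiction.

### B.3 Case (c)

Let $\Theta_m(s)=\sum_{j\ge0}m!\,s^j/(m+2j)!$, so that $1+E=\Theta_{2n}$. At $s=320i$, summing the terms with $j\le18$ and bounding the rest geometrically gives

$$
\Theta_{10}(s)\approx0.063+0.109i,\qquad s\Theta_{10}'(s)\approx0.982-0.402i,
$$

with errors below $10^{-3}$. Hence $\operatorname{Im}(s\Theta_{10}'/\Theta_{10})<0$, that is, $\operatorname{Re}(\Theta_{10}'/\Theta_{10})<0$.

By (13) and continuity, $\Theta_{10}$ has a zero in $\mathbb C_+$. By B.1, so has $\Theta_{2n}$ for all $n\ge5$. As the zeros of $p_1$ tend to $0$, $P_1+E\to\Theta_{2n}$ locally uniformly in $\mathbb C_+$. The zero persists by Rouché's theorem, which completes the proof of Theorem 2. ∎

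### B.4 Proof of Proposition 3

**The function $\Theta_8$ has no zeros in $\overline{\mathbb C}_+$.** Write

$$
\frac{s^4\Theta_8(s)}{8!\,C(s)}=1-V(s),\qquad V=\frac{\Pi}{C},\qquad\Pi(s)=1+\frac s2+\frac{s^2}{24}+\frac{s^3}{720}.
$$

Let $s=i\omega$ and $\xi=\sqrt{\omega/2}$. Take the arguments of $\Theta_8$ and $C$ continuously from $0$ at $\omega=0$, and put $\psi=2\pi+\arg\Theta_8-\arg C$. This is an argument of $1-V$. Note that $|\arg C-\xi|\le\arcsin e^{-2\xi}$.

- For $0<\omega\le72$, the terms of $\Theta_8$ decrease in modulus, so its real and imaginary parts are positive. At $\omega=72$ one has $\xi=6$, and hence $0<\psi<\pi$.
- For $72\le\omega\le220$, an argument of $\Pi$ is $\frac{3\pi}2-\varphi$ with $0<\varphi\le30\omega/(\omega^2-360)<0.45$. Also $5.99<\arg C<10.49$. Thus $V$ has an argument in $(-6.23,-1.27)\subset(-2\pi,0)$.
- For $\omega\ge220$, one has $|\Pi|\le1.01\,\xi^6/90<\sinh\xi\le|C|$. The middle inequality holds at $\xi=\sqrt{110}$, and $\xi^{-6}\sinh\xi$ increases from there.

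For $\omega\ge72$, the function $1-V$ therefore avoids $(-\infty,0]$. It tends to $1$, so $\psi\to0$.

The function $(1+s)^4\Theta_8/(8!\,C)$ is analytic in $\overline{\mathbb C}_+$, has no zeros on the imaginary axis, and tends to $1$ at infinity. Its argument $\psi-2\pi+4\arctan\omega$ has total change zero. The argument principle proves the claim.

Since $\Theta_{m-1}=\Theta_m+\frac2ms\Theta_m'$, the reasoning of B.1 extends the claim to all $2\le m\le8$. Here (13) holds on the closed half-plane, because all zeros have negative real part.

**Perturbation.** Put $\Theta_\circ=1+E_\circ$, and let $P_i$ refer to the scaled design. On $\overline{\mathbb C}_+\setminus\{0\}$, the functions $1/P_i$, $1/\Theta_\circ$ and $I_\circ/\Theta_\circ$ are bounded uniformly in $\varepsilon$. In the identity

$$
\frac{P_i+E_\circ}{P_i\Theta_\circ}=1-\frac{P_i-1}{P_i}\cdot\frac{E_\circ}{\Theta_\circ},
$$

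both fractions on the right are bounded. The first is small when $|s|/\varepsilon$ is large, and the second when $|s|$ is small. Moreover, $Q_\circ/(P_2\Theta_\circ)=O(q)$. By (7),

$$
\frac{\Delta}{p_1p_2\Theta_{\rm s}\Theta_{\rm l}}\to1\qquad(\varepsilon,q\to0)
$$

uniformly on $\overline{\mathbb C}_+$, where $s=0$ is included by continuity. ∎

## Appendix C. The nonlinear loop

Proposition 4 is proved by Lyapunov's method of exponential series.

**Transformation.** Let $J=[-d/2,d/2]$ with $d=\min(d_{\rm s},d_{\rm l})$. Choose a smooth function $\varphi$ supported in $J$ and equal to $1$ near $0$. Put

$$
z=\gamma^*+\xi+\varphi(\xi)x(t),\qquad w(\xi,t)=k_\circ(T_\circ(z,t)-T_{\rm m})-q(z-\gamma^*).
$$

With $a=(1+\varphi'x)^{-1}$, the closed loop becomes

$$
\begin{aligned}
&w_t-\alpha_\circ w_{\xi\xi}=\mathcal F:=\varphi\dot x\,aw_\xi+\alpha_\circ\big(a(aw_\xi)_\xi-w_{\xi\xi}\big),\\
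&w(0)=-qx,\qquad w_\xi(0-)=f,\qquad w_\xi(0+)=f-\ell\dot x,\\
&w_\xi(\delta_\circ d_\circ)=\tilde u_\circ=\mathcal K_\circ(\partial_t)(f,x)+\mathcal R_\circ.
\end{aligned}\tag{18}
$$

Here $\mathcal K_\circ$ is the linear part of the control law and has degree at most $n$. The remainder $\mathcal R_\circ$ is a polynomial in the deviation of $\chi$, without constant or linear terms. The function $\mathcal F$ is supported in $J$.

**Linear estimate.** Replace $\partial_t$ by $s=s_{jk}=j\lambda+k\bar\lambda$ with $j,k\ge0$ and $j+k\ge2$, and regard $\mathcal F,\mathcal R$ as data. By the choice of $\lambda$, $\Delta(s)\ne0$, so the problem is uniquely solvable. Its solution satisfies, uniformly in $j,k$,

$$
\|(w,f,x)\|_s:=|s|\|w\|_{L^2(J)}+\|w\|_{H^2(J\setminus\{0\})}+|f|+|sx|\lesssim\|\mathcal F\|_{L^2}+|s|^{-n}|\mathcal R|.\tag{19}
$$

To see this, put $\mu=\sqrt{\tau_\circ s}$ and write in each phase

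$$
w=w_0-qx\frac{\cosh(\mu-\mu|\xi|/d_\circ)}{\cosh\mu}+\tilde u_\circ\frac{d_\circ\sinh(\mu\xi/d_\circ)}{\mu\cosh\mu}.
$$

Here $w_0$ solves the inhomogeneous equation with $w_0(0)=w_0'(\delta_\circ d_\circ)=0$. Self-adjointness gives $|s|\|w_0\|_{L^2}+\|w_0\|_{H^2}\lesssim\|\mathcal F\|_{L^2}$. The interface conditions yield

$$
\ell sx\Big(1+\beta_{\rm s}\frac{S_{\rm s}}{C_{\rm s}}+\beta_{\rm l}\frac{S_{\rm l}}{C_{\rm l}}\Big)=w_0'(0-)-w_0'(0+)+\frac{\tilde u_{\rm s}}{C_{\rm s}}-\frac{\tilde u_{\rm l}}{C_{\rm l}}.
$$

The bracket has real part at least $1$. Hence, for some $c>0$,

$$
\|(w,f,x)\|_s\lesssim\|\mathcal F\|_{L^2}+e^{-c\sqrt{|s|}}|\tilde u|,\qquad|\tilde u|\lesssim|s|^n(|f|+|x|)+|\mathcal R|.
$$

For large $|s|$ the feedback term is absorbed, which gives (19). Since $|s_{jk}|$ is comparable to $j+k$, only finitely many indices remain, and for these (19) follows from unique solvability.

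**Fixed point.** Seek $X=(w,f,x)=\sum_{j+k\ge1}X_{jk}e^{s_{jk}t}$ with finite norm

$$
\sum_{j+k\ge1}(j+k)^n\|X_{jk}\|_{s_{jk}}.
$$

Sequences summable with the weight $(j+k)^n$ form an algebra under convolution, with a bounded product. Thus $\mathcal F$ is analytic near $X=0$ with respect to the norm $\sum(j+k)^n\|\mathcal F_{jk}\|_{L^2}$, and $\mathcal R$ is analytic with respect to $\sum|\mathcal R_{jk}|$. Both vanish to second order.

Fix $X_{10}$ as a small eigenmode for $\lambda$, and put $X_{01}=\overline{X_{10}}$. By (19), solving the linear problems for $j+k\ge2$ defines a contraction on a small ball. By uniqueness, its fixed point satisfies $X_{kj}=\overline{X_{jk}}$, so the sum is real.

By the formula for $w$, the $H^2$ norms of the $w_{jk}$ on the whole of each phase grow at most polynomially in $j+k$. For $t<0$ the series can therefore be differentiated in time arbitrarily often, and it solves (18). The equation then gives smoothness and decay of all spatial derivatives. The terms with $j+k\ge2$ contribute $O(e^{2t\operatorname{Re}\lambda})$. Finally, $(f,x)\ne0$ for an eigenmode, because these values determine its Cauchy data at the interface. ∎
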